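\documentclass[twocolumn,authoryear]{autart}
\usepackage{amsmath,amssymb,mathptmx}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm1}{Theorem}
\newtheorem{cor1}{Corollary}
\newtheorem{lem1}{Lemma}
\newtheorem{defn1}{Definition}
\newtheorem{rem1}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\jj}{\mathrm{j}}

\begin{document}

\begin{frontmatter}
\title{A converse to the IQC theorem: three segments reach every stable linear loop around a stable, strictly proper rational plant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stability proof by the Integral Quadratic Constraint (IQC) theorem with a rational multiplier can be rewritten as a finite-horizon argument. This paper studies the opposite direction, where a homotopy of stable loops has to be found. Consider a stable, strictly proper, rational continuous-time plant in feedback with a block-diagonal, bounded, causal linear operator $\Delta$. We show that, if the loop is stable, then $\Delta$ can be joined to zero by three straight segments that preserve stability, linearity and the block structure. Neither time invariance nor fading memory is required of $\Delta$. The vertices can be chosen continuously on compact sets, so the set of all stabilising $\Delta$ is contractible. For these loops it follows that stability, graph separation, and the IQC conditions for some multiplier along some three-segment path are equivalent. The path must be allowed to be time-varying: we give a stable unity-feedback loop that no time-invariant linear homotopy can reach.
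\end{abstract}
\end{frontmatter}

\section{Motivation}

There are two standard ways of turning quadratic inequalities into a proof of feedback stability. Graph separation \citep{Safonov80,Teel96} uses inequalities that hold on every finite interval. The IQC theorem of \citet{MR97} uses frequency-domain inequalities, and compensates with a homotopy: the system $\Delta$ is switched on gradually, and the loop is shown to remain stable throughout.

The passage from the second method to the first is well understood for rational multipliers. For positive-negative multipliers, \citet{Seiler15} gave a dissipativity proof of the IQC theorem. \citet{CS17} introduced doubly-hard factorizations and used them to compare the two methods for a pair of nonlinear systems. They identified the case of a linear plant and a multiplier whose lower-right block is not negative as the one where the methods might differ. \citet{SV18} then showed that an IQC proof has a finite-horizon counterpart in this case too.

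The reverse passage is a different problem. For a positive-negative multiplier it follows from convexity. In general it fails for the usual homotopy $\tau\Delta$, because a conditionally stable loop is separated but loses stability for some $\tau\in(0,1)$. However, the homotopy argument works along any norm-continuous path. Hence the question is whether every stable loop can be reached from the open loop through stable loops, and how complicated the path must be. Hard IQC results can be recovered from homotopies that are continuous in the gap topology \citep{Khong22,KL24}, a setting that admits unbounded systems. Here the plant is kept fixed, and each block of $\Delta$ must remain a separate bounded linear system.

The main contribution of this paper is an answer for stable, strictly proper rational plants in continuous time and linear $\Delta$:
\begin{itemize}
\item with time-invariant paths, the stable loops can fall into infinitely many components;
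\item with time-varying paths, three straight segments reach every stable loop, and the set of stable loops is contractible.
\end{itemize}
The number three does not depend on the plant, the number of blocks, the gain or memory of $\Delta$, or the stability margin.

The proof has three parts. First, the blocks of $\Delta$ use the plant as a communication medium, which gives them any finite number of auxiliary discrete-time channels. This builds on ideas from time-varying decentralized control \citep{AM81}, periodic compensation \citep{KPT85} and generalized holds \citep{Kabamba87}. Second, auxiliary channels allow a curved path to be replaced by two segments. Third, a curved path must exist in the first place.

The last part leads to the connectedness problem for the invertible group of a nest algebra, which was raised in system theory in the late 1970s; see \citet{ZY14} for the history. Connectedness is known for nests of infinite multiplicity \citep{DO95} and for nests without isolated atoms of finite multiplicity \citep{DOP95}. The case needed here is that of lower triangular operators on $\ell_2$. For triangular matrices, the published results known to us treat particular operators \citep{Pitts92,ZY14}, so we include a proof. It uses the solution of the Kadison--Singer problem by \citet{MSS15}.

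The paper is organised as follows. Section~2 fixes the setting and recalls the IQC theorem. Section~3 collects the results on triangular operators. Section~4 proves the main theorem. Section~5 gives the time-invariant counterexample. Section~6 derives the equivalence with graph separation, and Section~7 concludes. Two proofs are deferred to the Appendix.

\section{IQC theorem along a path}

Signals are real, $\cL_2=\cL_2[0,\infty)$, and $\|\cdot\|_T$ is the norm on $[0,T]$. Throughout, $G\in\mathbf{RH}_\infty^{m\times l}$ is strictly proper. Fix partitions $m=m_1+\dots+m_n$ and $l=l_1+\dots+l_n$, and let $G_{ii'}$ be the corresponding blocks of $G$. Let $\cD$ be the Banach space of operators
\[
\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_n),\qquad \Delta_i:\cL_2^{m_i}\to\cL_2^{l_i},
\]
that are bounded, causal and linear. The case $n=1$ imposes no structure. The feedback interconnection is
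\begin{equation}\label{eq:loop}
v=Gw+f,\qquad w=\Delta v.
\end{equation}
A second input added to $w$ can be absorbed in $f$.

The restriction of $G$ to a time interval of length $h$ has norm $O(h)$. Hence \eqref{eq:loop} can be solved by a Neumann series on successive short intervals, and the interconnection is well-posed on $\cL_{2e}$ for every $\Delta\in\cD$. It is stable if and only if $I-G\Delta$ is invertible on $\cL_2$.

\begin{defn1}[Stable set]
The stable set of $G$ is the open set
$\cS=\{\Delta\in\cD: I-G\Delta\text{ is invertible on }\cL_2\}$.
\end{defn1}

\begin{defn1}
Let $\Pi\in\mathbf{RL}_\infty^{(m+l)\times(m+l)}$ be Hermitian on the imaginary axis. Then $\Delta$ satisfies the IQC defined by $\Pi$ if
\begin{equation}\label{eq:iqc}
\int_{-\infty}^{\infty}
\begin{bmatrix}\widehat v\\ \widehat{\Delta v}\end{bmatrix}^*\Pi
\begin{bmatrix}\widehat v\\ \widehat{\Delta v}\end{bmatrix}d\omega\ge0
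\qquad\forall v\in\cL_2^m.
\end{equation}
\end{defn1}

\begin{thm1}[\citealp{MR97}]\label{thm:iqc}
Let $\tau\mapsto\Delta(\tau)$, $\tau\in[0,1]$, be a continuous path in $\cD$ with $\Delta(0)=0$. Assume that:
\begin{enumerate}
\item every $\Delta(\tau)$ satisfies the IQC defined by $\Pi$;
\item for some $\epsilon>0$ and all $\omega\in\R$,
\begin{equation}\label{eq:fdi}
\begin{bmatrix}G(\jj\omega)\\ I\end{bmatrix}^*\Pi(\jj\omega)
\begin{bmatrix}G(\jj\omega)\\ I\end{bmatrix}\le-\epsilon I.
\end{equation}
\end{enumerate}
Then $\Delta(\tau)\in\cS$ for all $\tau\in[0,1]$.
\end{thm1}

The original statement concerns $\Delta(\tau)=\tau\Delta$ and allows nonlinear $\Delta$. We recall the argument in the present form.

\textbf{Proof:} For $v\in\cL_2$, put $w=\Delta(\tau)v$ and $f=v-Gw$. Substituting $v=Gw+f$ in \eqref{eq:iqc} gives
\begin{equation}\label{eq:basic}
0\le-\epsilon\|w\|^2+c\,(\|f\|\|w\|+\|f\|^2),
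\end{equation}
with $c$ depending only on $G$ and $\Pi$. Hence $\|v\|\le c'\|(I-G\Delta(\tau))v\|$, uniformly in $\tau$. Invertibility then propagates from $\tau=0$ in steps of fixed size by a Neumann series.\qed

\section{Triangular operators}

Sequences are indexed by $\N=\{1,2,\dots\}$. Two elementary facts about block lower triangular operators with finite blocks will be used. If such an operator is invertible on $\ell_2$, then its leading sections are onto, hence invertible, and so its inverse is block lower triangular. Moreover, taking the block diagonal part is contractive and multiplicative.

Let $\cG$ be the group of bounded, invertible, lower triangular operators on scalar $\ell_2$ with positive diagonal entries.

\begin{thm1}\label{thm:conn}
Over the real or the complex field, $\cG$ is path connected in the operator norm.
\end{thm1}
\textbf{Proof:} See Appendix~A.\qed

Over the complex field the diagonal unitaries form a connected group, so the group of all invertible lower triangular operators is also connected.

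Let $\cN_r$ be the space of bounded, strictly causal linear operators on $\ell_2(\N;\R^r)$, and let
\[
\Omega_r=\{N\in\cN_r: I-N\text{ is invertible}\}.
\]
We write $N\oplus0$ for the operator obtained by appending unused channels to $N$.

\begin{lem1}\label{lem:null}
Let $\bC$ be a compact metric space and let $L:\bC\to\Omega_m$ be continuous. There exist $r\ge m$ and a continuous map $N:\bC\times[0,1]\to\Omega_r$ such that $N(\xi,0)=0$ and $N(\xi,1)=L(\xi)\oplus0$.
\end{lem1}
\textbf{Proof:} See Appendix~B.\qed

The next lemma straightens this homotopy by giving each small step its own group of channels. Prescribing the pivots of a triangular factorization after a similarity is an idea used for matrices by \citet{Sourour86}.

\begin{lem1}\label{lem:straight}
Let $\bC$ and $L$ be as in Lemma~\ref{lem:null}. There exists $R\ge m$ with the following property. For every $\epsilon>0$ there are continuous maps $N_1,N_2:\bC\to\cN_R$ such that, at every point of $\bC$,
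\begin{enumerate}
\item $N_1$ is nilpotent;
\item $(1-\tau)N_1+\tau N_2\in\Omega_R$ for all $\tau\in[0,1]$;
\item $\|N_2-(L\oplus0)\|\le\epsilon$.
\end{enumerate}
\end{lem1}
\textbf{Proof:} Take $N$ from Lemma~\ref{lem:null}. Put $F_j=I-N(\xi,j/\nu)$ and $X_j=F_j-F_{j-1}$. By compactness, we can choose $\nu$ so that $\|X_jF_{j-1}^{-1}\|<1$ for all $\xi$ and $j=1,\dots,\nu$. Let $R=\nu r$. Define $\nu\times\nu$ operator matrices $\Lambda$ (lower triangular) and $U$ (upper triangular) by
\begin{align*}
\Lambda_{ii}&=I, & \Lambda_{ij}&=X_iF_j^{-1}\quad(i>j),\\
U_{jj}&=I+X_jF_{j-1}^{-1}, & U_{jk}&=X_jF_{j-1}^{-1}\quad(k>j).
\end{align*}
Since $F_j^{-1}X_jF_{j-1}^{-1}=F_{j-1}^{-1}-F_j^{-1}$ and $F_0=I$, the sums in the product telescope and give
\[
\Lambda U=I+\begin{bmatrix}X_1\\ \vdots\\ X_\nu\end{bmatrix}
\begin{bmatrix}I&\cdots&I\end{bmatrix}.
\]
Set $N_1=I-\Lambda$ and $N_2=I-\Lambda U$. Both are strictly causal because every $X_j$ is, and $N_1^\nu=0$. Furthermore,
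\[
I-(1-\tau)N_1-\tau N_2=\Lambda\,\big((1-\tau)I+\tau U\big).
\]
The second factor is upper triangular with invertible diagonal entries $I+\tau X_jF_{j-1}^{-1}$. This proves (1) and (2).

Both properties survive a constant change of channel coordinates. Replace $(x_1,\dots,x_\nu)$ by the partial sums $x_1+\dots+x_j$. Then only the last column of $N_2$ is nonzero, and its entries are $I-F_1,\dots,I-F_\nu$. Multiply the first $\nu-1$ new coordinates by a small constant, and move the last one to the front. As $I-F_\nu=L\oplus0$, property (3) follows.\qed

\section{Polygonal homotopies}

We first replace $\Delta$ by a sampled-data system. Given $h>0$, call $J_k=[(k-1)h,kh)$ the $k$th period. Define
\[
(\sS v)(k)=h^{-1/2}\int_{J_k}v\,dt,\qquad \sH=\sS^*,\qquad G_h=\sS G\sH.
\]
Thus $\sH$ is an isometric zero-order hold and $G_h$ is causal. Let $\sZ$ be the unit delay on sequences, so that $\sZ^*\sZ=I$. For $\Delta\in\cD$, the operator
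\begin{equation}\label{eq:D}
D=\sZ\,\sS\Delta\sH\,\sZ
\end{equation}
is strictly causal and block diagonal.

\begin{lem1}\label{lem:sample}
Let $\bC\subset\cS$ be compact. If $h$ is small enough then, for every $\Delta\in\bC$, the segment from $\Delta$ to $\sH D\sS$ lies in $\cS$, and $G_hD\in\Omega_m$.
\end{lem1}
\textbf{Proof:} The causal contraction $Q=\sH\sZ\sS$ replaces a signal by its mean over the preceding period, and $\sH D\sS=Q\Delta Q$. Let $y\in\cL_2$ be absolutely continuous, with $y(0)=0$ and $\dot y\in\cL_2$. On $J_k$ we have $|y-Qy|\le\int_{J_{k-1}\cup J_k}|\dot y|$, where $J_0$ is empty. Hence $\|y-Qy\|\le2h\|\dot y\|$. The same bound holds for $Q^*$, which takes the mean over the following period, without the condition at zero. Since $G$ is strictly proper, we can apply these bounds to $y=Gw$ and $y=G^*v$ respectively. Therefore
\[
\|(I-Q)G\|+\|G(I-Q)\|=O(h).
\]
Put $E=Q\Delta Q-\Delta$. Then $\|E\|\le2\|\Delta\|$ and $\|GEG\|=O(h)$. With $P=(I-G\Delta)^{-1}G=G(I-\Delta G)^{-1}$,
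\[
(PE)^2=(I-G\Delta)^{-1}\,GEG\,(I-\Delta G)^{-1}E,
\]
whose norm is $O(h)$ uniformly on $\bC$. For small $h$ the spectral radius of $PE$ is less than one. Then
\[
I-G(\Delta+\tau E)=(I-G\Delta)(I-\tau PE)
\]
is invertible for all $\tau\in[0,1]$. Finally, invertibility of $I-(G\sH D)\sS$ is equivalent to that of $I-\sS(G\sH D)=I-G_hD$.\qed

The sampled-data system uses only finitely many dimensions in each period. The remaining ones can carry messages. A \emph{slot} is a subinterval of $[0,h)$, repeated in every period.

\begin{lem1}\label{lem:link}
Suppose that $G_{ii'}\ne0$, and fix a slot and an integer $r\geq1$. For every $\delta\in(0,1]$ there are operators
\[
Y:\ell_2(\N;\R^r)\to\cL_2^l,\qquad V:\cL_2^m\to\ell_2(\N;\R^r),
\]
of norm $O(\sqrt\delta)$, such that:
\begin{enumerate}
\item $Ya$ is supported in the slots and in input block $i'$, and in period $k$ it depends only on $a(k)$;
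\item $(Vv)(k)$ depends only on $v_i$ in the slot of period $k$;
\item $GYa$ is supported in the slots, and
\[
\sS GY=0,\qquad VG\sH=0,\qquad VGY=\delta I.
\]
\end{enumerate}
\end{lem1}
\textbf{Proof:} Fix a state-space realisation of $G$ and work on one slot. Let $\mathcal W$ be the space of inputs in block $i'$ that drive the state from zero back to zero and produce an output of zero mean. It has finite codimension.

A nonzero scalar entry of $G_{ii'}$ is injective on the slot: differentiating its output as many times as its relative degree gives a Volterra equation of the second kind. Hence $G_{ii'}\mathcal W$ is infinite-dimensional.

Let $\mathcal F$ be the finite-dimensional space of outputs $v_i$ produced on the slot by arbitrary initial states and constant inputs. Choose $w^1,\dots,w^r\in\mathcal W$ whose images under $G_{ii'}$ are independent modulo $\mathcal F$. Choose continuous functionals that are dual to these images and vanish on $\m\mathcal F$. Multiplying both families by $\sqrt\delta$ and repeating them in every period defines $Y$ and $V$.\qed

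We call $(Y,V)$ a \emph{link} from block $i'$ to block $i$. Links $(Y_\lambda,V_\lambda)$ with disjoint slots do not interfere: if $w=\sH u+\sum_\lambda Y_\lambda a_\lambda$, then
\begin{equation}\label{eq:links}
\sS Gw=G_hu,\qquad V_\lambda Gw=\delta a_\lambda .
\end{equation}
Say that $G$ is \emph{irreducible} if there is a closed walk $1=i_0,i_1,\dots,i_p=1$, with $p\ge1$, that visits every block and satisfies $G_{i_ji_{j-1}}\ne0$ for all $j$. In that case the links can implement an arbitrary element of $\cN_R$ without breaking the block structure.

\begin{lem1}\label{lem:real}
Let $G$ be irreducible, and fix $h>0$ and $R\ge m$. For each $\delta\in(0,1]$ there is a bounded linear map
\[
(\theta,D,K)\mapsto\Phi_\delta(\theta,D,K)\in\cD,
\]
defined for $\theta\in\R$, bounded strictly causal block-diagonal $D$, and $K\in\cN_R$, such that:
\begin{enumerate}
\item $\|\Phi_\delta(1,D,0)-\sH D\sS\|\le c\sqrt\delta\,(1+\|D\|)$, with $c$ independent of $\delta$ and $D$;
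\item for $\theta>0$, we have $\Phi_\delta(\theta,D,K)\in\cS$ whenever
\begin{equation}\label{eq:eff}
(G_hD\oplus0)+\theta^{p-1}\Gamma_\theta K\Gamma_\theta^{-1}\in\Omega_R .
\end{equation}
\end{enumerate}
Here $\Gamma_\theta$ is an invertible diagonal matrix and $\Gamma_1=I$.
\end{lem1}
\textbf{Proof:} For each block $i$ choose $j(i)\in\{1,\dots,p\}$ with $i_{j(i)}=i$, taking $j(1)=p$. Assign the $R-m$ additional channels to block~1. Thus block $i$ owns $r_i$ channels, where $r_1=m_1+R-m$ and $r_i=m_i$ otherwise. Let $\Gamma_\theta$ multiply the channels of block $i$ by $\theta^{j(i)}$.

For each $i$ and each $j=1,\dots,p$, take a link $(Y_{ij},V_{ij})$ of dimension $r_i$ from block $i_{j-1}$ to block $i_j$. Give the links disjoint slots, in this order: first those with $j>j(i)$, by increasing $j$; then those with $j\le j(i)$, by increasing $j$. The first group carries reports to block~1, and the second carries commands from it.

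Given $v$, put $y=\sS v$, padded with zeros, and $b_{ij}=V_{ij}v$. Define
\[
x_i=y_i+b_{i,j(i)},\qquad
\tilde b_{ij}=\begin{cases}\sZ x_i,& j=j(i),\\ b_{ij},& j\ne j(i),\end{cases}
\]
and
\begin{align}
u&=Dx,\nonumber\\
a_{i,j+1}&=\theta\,\tilde b_{ij}\qquad(1\le j<p),\label{eq:ctrl}\\
(a_{i1})_{i=1}^n&=\delta^{-p}\,\Gamma_\delta^{-1}K\Gamma_\delta\sZ^*\,(\tilde b_{ip})_{i=1}^n,\nonumber
\end{align}
where $D$ ignores the additional channels. Set
\[
\Phi_\delta(\theta,D,K)v=\sH u+\sum_{i,j}Y_{ij}a_{ij}.
\]
This is jointly linear in $(\theta,D,K)$. It is block diagonal: $u_i$ is computed in block $i$, $a_{i,j+1}$ in block $i_j$, and $a_{i1}$ in block~1.

It is also causal. The sample $x(k)$ is available at the end of period $k$, and is used only through $D$ or $\sZ$. The operator $K\sZ^*$ is causal. Finally, the order of the slots ensures that each message arrives before it is needed.

For (1), note that when $K=0$ every term other than $\sH D\sS$ contains some $Y_{ij}$ or $V_{ij}$.

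For (2), consider \eqref{eq:loop} with $f\in\cL_2$. By \eqref{eq:links},
\[
\sS v=G_hu+\sS f,\qquad b_{ij}=\delta a_{ij}+V_{ij}f .
\]
Write $\equiv$ for equality up to a bounded linear function of $f$. Following each chain of links gives
\[
(\tilde b_{ip})_i\equiv(\theta\delta)^p\,\Gamma_{\theta\delta}^{-1}\sZ x,\qquad
(b_{i,j(i)})_i\equiv\theta^{-1}\Gamma_{\theta\delta}\,(a_{i1})_i .
\]
Together with \eqref{eq:ctrl} and $\Gamma_{\theta\delta}=\Gamma_\theta\Gamma_\delta$, these relations give $x\equiv Nx$, where $N$ is the operator in \eqref{eq:eff}. Since $N$ is strictly causal, this equation determines $x$. Since $N\in\Omega_R$, the map $f\mapsto x$ is bounded. The same then holds for $u$, for every $a_{ij}$, and for $v$.\qed

We can now state the main result.

\begin{thm1}\label{thm:main}
Let $G\in\mathbf{RH}_\infty^{m\times l}$ be strictly proper, and fix any block structure. For every $\Delta\in\cS$ there exist $\Delta',\Delta''\in\cD$ such that the polygon
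\begin{equation}\label{eq:polygon}
[0,\Delta']\cup[\Delta',\Delta'']\cup[\Delta'',\Delta]
\end{equation}
lies in $\cS$. On any compact subset of $\cS$, the vertices $\Delta'$ and $\Delta''$ can be chosen to depend continuously on $\Delta$. Moreover, $\cS$ is contractible.
\end{thm1}
\textbf{Proof:} Consider the directed graph with an edge $i'\to i$ whenever $G_{ii'}\neq0$. After ordering its strongly connected components, $I-G\Delta$ is block triangular. So is its causal inverse on $\cL_{2e}$, which is therefore bounded exactly when its diagonal blocks are. Hence $\cS$ is the product of the stable sets of the components. A component without edges imposes no condition, and there we take $\Delta'=\Delta''=0$. It remains to treat irreducible $G$.

Let $\bC\subset\cS$ be compact. Choose $h$ by Lemma~\ref{lem:sample}, and let $D$ be given by \eqref{eq:D}. The union of the segments $[\Delta,\sH D\sS]$, $\Delta\in\bC$, is a compact subset of the open set $\cS$. Choose $\mu>0$ such that its $\mu$-neighbourhood lies in $\cS$.

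Apply Lemma~\ref{lem:straight} to the continuous map $\Delta\mapsto L=G_hD$ to obtain $R$, and write $\bar L=L\oplus0\in\cN_R$. By Lemma~\ref{lem:real}(1), fix $\delta$ so that
\[
\|\Phi_\delta(1,D,0)-\sH D\sS\|<\mu/2\quad\text{on }\bC.
\]
Then choose $\epsilon$ with $\epsilon\|\Phi_\delta(0,0,\cdot)\|<\mu/2$, and take the corresponding $N_1,N_2$ from Lemma~\ref{lem:straight}. Define
\[
\Delta'=\Phi_\delta(1,0,N_1),\qquad \Delta''=\Phi_\delta(1,D,N_2-\bar L).
\]
Both depend continuously on $\Delta\in\bC$.

The first segment consists of the operators $\Phi_\delta(\tau,0,\tau N_1)$. For $\tau>0$, the operator in \eqref{eq:eff} is $\tau^p\Gamma_\tau N_1\Gamma_\tau^{-1}$. It is nilpotent and so belongs to $\Omega_R$. For $\tau=0$ the loop is open.

The second segment consists of the operators
\[
\Phi_\delta\big(1,\ \tau D,\ (1-\tau)N_1+\tau(N_2-\bar L)\big).
\]
Here the operator in \eqref{eq:eff} is $(1-\tau)N_1+\tau N_2\in\Omega_R$.

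The third segment lies in $\cS$ because $\|\Delta''-\sH D\sS\|<\mu$.

Moving along \eqref{eq:polygon} contracts $\bC$ to zero inside $\cS$. Hence $\cS$ is path connected and all its homotopy groups vanish. An open subset of a Banach space with this property is contractible \citep{Palais66}.\qed

\section{Time-invariant \emph{vs} time-varying homotopies}

Time variation cannot be avoided in Theorem~\ref{thm:main}, even when $\Delta$ is a constant gain. Let
\begin{equation}
\phi(s)=\frac{s^2+s+26}{s^2+s+2},\qquad G=1-\phi^4,\qquad\Delta=1 .
\end{equation}
The plant is stable and strictly proper. The loop is stable, since $(1-G)^{-1}=\phi^{-4}$. At $s_0=1+4\jj$,
\[
\phi(s_0)=\frac{12+12\jj}{-12+12\jj}=-\jj,\qquad G(s_0)=0 .
\]

Now let $\Delta\in\cS$ be any time-invariant operator, rational or not. Then $1-G\Delta$ is invertible in $\mathbf H_\infty$. It has a unique analytic logarithm on the right half-plane that tends to zero as $s\to+\infty$ along the real axis. As $G(s_0)=0$, the number
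\[
\iota(\Delta)=\frac{1}{2\pi\jj}\,\big(\log(1-G\Delta)\big)(s_0)
\]
is an integer. Integers of this kind are familiar from the design of stable controllers by interpolation \citep{GP86}.

The function $\iota$ is locally constant. Indeed, for $\tilde\Delta$ near $\Delta$, the quotient $(1-G\tilde\Delta)/(1-G\Delta)$ is uniformly close to one. Its principal logarithm is then the difference of the two logarithms, and it vanishes at $s_0$.

In the open first quadrant, the numerator and denominator of $\phi$ have positive imaginary parts. Their arguments at $s_0$ are therefore $\pi/4$ and $3\pi/4$, which gives $\iota(1)=-1$. On the other hand, $\iota(0)=0$. Hence no continuous path of time-invariant operators joins $0$ to $1$ in $\cS$. In particular, the homotopy $\tau\Delta$ fails for every multiplier.

More generally, for $k\ge1$ the choice $\Delta=1+\phi^4+\dots+\phi^{4(k-1)}$ gives $1-G\Delta=\phi^{4k}$ and $\iota(\Delta)=-k$. So the time-invariant part of $\cS$ has infinitely many components. By Theorem~\ref{thm:main}, every point in each of them is within three time-varying segments of zero.

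\section{Comparison with graph separation}

\subsection{Equivalence result}

\begin{cor1}[Corollary of Theorem~\ref{thm:main}]\label{cor:equiv}
Let $G\in\mathbf{RH}_\infty^{m\times l}$ be strictly proper and let $\Delta\in\cD$. The following statements are equivalent:
\begin{enumerate}
\item[(i)] the feedback interconnection of $G$ and $\Delta$ is stable;
\item[(ii)] there exist $\Psi\in\mathbf{RH}_\infty$, $M=M^\top$ and $\epsilon>0$ such that, for all $T>0$,
\begin{align*}
\int_0^Tz^\top Mz\,dt&\ge0 &&\text{for } z=\Psi\begin{bmatrix}v\\ \Delta v\end{bmatrix},\\
\int_0^Tz^\top Mz\,dt&\le-\epsilon\|w\|_T^2 &&\text{for } z=\Psi\begin{bmatrix}Gw\\ w\end{bmatrix},
\end{align*}
where $v,w\in\cL_{2e}$ are arbitrary;
\item[(iii)] there exist $\Pi\in\mathbf{RL}_\infty$ and $\Delta',\Delta''\in\cD$ such that $G$ satisfies \eqref{eq:fdi} and every point of \eqref{eq:polygon} satisfies the IQC defined by $\Pi$.
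\end{enumerate}
If (i) holds throughout a compact subset of $\cD$, one multiplier serves for the whole subset in (iii).
\end{cor1}
\textbf{Proof:} Theorem~\ref{thm:iqc} shows that (iii) implies (i). If (ii) holds, then \eqref{eq:basic} holds with truncated norms along every solution of \eqref{eq:loop}, and (i) follows.

Suppose that (i) holds on a compact set, possibly a single point. The union of the polygons from Theorem~\ref{thm:main} is a compact subset of $\cS$. Hence $\|\tilde\Delta(I-G\tilde\Delta)^{-1}\|\le\gamma$ on this union, for some $\gamma>0$. Take
\[
\Psi=\begin{bmatrix}I&-G\\0&I\end{bmatrix},\quad
M=\begin{bmatrix}I&0\\0&-\gamma^{-2}I\end{bmatrix},\quad
\Pi=\Psi^\sim M\Psi .
\]
By causality, $\|\tilde\Delta v\|_T\le\gamma\|v-G\tilde\Delta v\|_T$ for all $T$. This is the first inequality in (ii), and it gives \eqref{eq:iqc} as $T\to\infty$. The second inequality in (ii) and \eqref{eq:fdi} hold with equality for $\epsilon=\gamma^{-2}$.\qed

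\subsection{Discussion}

The equivalence of (i) and (ii) is elementary for a linear plant. The content of Corollary~\ref{cor:equiv} is that they imply (iii). Thus, for the loops considered here, the need for a homotopy excludes nothing that graph separation can certify, once three time-varying segments are allowed.

The multiplier constructed above has $\Pi_{22}=G^\sim G-\gamma^{-2}I$, which is in general not negative. This cannot be avoided. If $\Pi_{11}\ge0$ and $\Pi_{22}\le0$, the operators satisfying \eqref{eq:iqc} form a convex set containing zero. One segment would then suffice, and Section~5 shows that it does not. So the additional segments matter only outside the positive-negative class, the case singled out by \citet{CS17}.

The block structure covers interconnections of several linear systems. For example, take $n=2$ and let $G$ have zero diagonal blocks. Then \eqref{eq:loop} is a loop of two arbitrary bounded causal linear systems, each preceded by a stable strictly proper rational filter, and the polygon deforms the two systems separately. Equivalently, the bounded linear decentralized controllers that keep $G$ stable form a contractible set. By contrast, the set of static decentralized stabilising controllers can have exponentially many components \citep{FL20}.

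Corollary~\ref{cor:equiv} is an existence result rather than a numerical test. The multiplier is chosen together with the path, and the vertices may have very large gain. We make no claim for a prescribed multiplier, for nonlinear $\Delta$, or for plants with direct feedthrough.

\section{Conclusion}

We have compared the IQC theorem with graph separation in the direction that requires a homotopy to be constructed. For a stable, strictly proper rational plant in continuous time and any block structure, every stable linear loop is joined to the open loop by three straight segments of stable loops. These loops form a contractible set. The winding numbers that obstruct time-invariant homotopies disappear when time variation is allowed. One segment is not enough in general, and whether two always suffice remains open.

\appendix
\section{Proof of Theorem~\ref{thm:conn}}

We deform a nearly unitary element of $\cG$ into one that acts on half of the coordinates and is just as close to unitary. An infinite cancellation, as in \citet{Kuiper65}, then finishes the proof. For nests of infinite multiplicity \citep{DO95}, the space needed for such a cancellation is available from the outset. Here it is created by the following consequence of the theorem of \citet{MSS15}.

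\begin{thm1}[{\citealp[Theorem~1.5]{Bownik24}}]\label{thm:sel}
Let $(T_i)$ be a countable family of positive trace class operators on a separable Hilbert space, with $\sum_iT_i\le I$ and $\operatorname{tr}T_i\le\epsilon$. For every partition of the index set into pairs, there is a set $J$ containing one index from each pair such that
\[
\Big\|\sum_{i\in J}T_i-\frac12\sum_iT_i\Big\|\le2\sqrt\epsilon+\epsilon .
\]
\end{thm1}

Let $\cU\subset\cG$ be the subgroup with unit diagonal, and put $\kappa(A)=\max(\|A\|,\|A^{-1}\|)$. The polar decomposition gives
\begin{equation}\label{eq:defect}
\|A^*-A^{-1}\|=2\sinh\log\kappa(A).
\end{equation}
For an infinite set $S\subset\N$, let $A[S]$ act as $A$ on the coordinates in $S$, taken in increasing order, and as the identity elsewhere. A \emph{$q$-selector} is a set with exactly one point in each block $\{q(k-1)+1,\dots,qk\}$.

A power of two $q\geq2$ and a number $\eta>0$ will be fixed in Step~4. Write $A\sim B$ if $A$ and $B$ are joined by a path $[0,1]\to\cG$ whose Lipschitz constant and values of $\kappa$ are bounded in terms of $q$ alone. Such bounds are preserved by a bounded number of products, inversions and concatenations. They are also preserved by direct sums of any number of paths that share the same bounds.

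We use three preliminary facts.

\emph{Splitting.} Every $A\in\cG$ is a product $C_k\cdots C_1$ with $C_j\in\cG$ and $\kappa(C_j)\le\kappa(A)^{1/k}$. To see this, note that every positive invertible $P$ equals $W^*W$ for some $W\in\cG$. Indeed, the Cholesky factors of the leading sections of $P^{-1}$ are consistent and, together with their inverses, uniformly bounded; they define $W^{-1}$. Choose $W_j^*W_j=|A|^{2j/k}$, with $W_0=I$ and $W_k=A$. Then $C_j=W_jW_{j-1}^{-1}$ equals $|A|^{1/k}$ up to unitary factors on both sides.

\emph{Normalisation.} Let $C\in\cG$ have diagonal part $d$, with $\kappa(C)\le2$. The path $d^{-t}C$ shows that $C\sim d^{-1}C\in\cU$, and $\kappa(d^{-1}C)\le\kappa(C)^2$.

\emph{Relocation.} Let $A\in\cU$, $\kappa(A)\le2$, and let $S,S'$ both be $q$-selectors, or both $2$-selectors. Then $A[S]\sim A[S']$. Indeed, in each block rotate the coordinate vector selected by $S$ to the one selected by $S'$, and conjugate $A[S]$ by these rotations. Since $A[S]-I$ is strictly block lower triangular, the path stays in $\cU$.

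\begin{lem1}\label{lem:half}
There are absolute constants $q$ and $\eta$ such that, for every $A\in\cU$ with $\kappa(A)\le e^\eta$, there exists $A'\in\cU$ with $\kappa(A')\le e^\eta$ and $A\sim A'[2\N]$.
\end{lem1}
\textbf{Proof:} Put $\rho=\sqrt q\,\eta$ and assume $\rho\le1/100$. All constants implied by $O(\cdot)$ are absolute; in particular they do not depend on $q$.

\emph{Step 1: choosing the coordinates.} Let $N=A-I$, $N'=A^{-1}-I$ and $E=N^*-N'$. By \eqref{eq:defect}, $\|E\|\le3\eta$. The matrices $N^*$ and $N'$ are supported on opposite sides of the diagonal. Hence $\|Ne_i\|\le3\eta$ and $\|N^*e_i\|\le3\eta$ for every coordinate vector $e_i$. The vectors $\xi_i=(Ne_i,N^*e_i)\in\ell_2\oplus\ell_2$ therefore satisfy
\[
\|\xi_i\|^2\le18\eta^2,\qquad \Big\|\sum_i\xi_i\xi_i^*\Big\|\le2\|N\|^2\le10 .
\]
We halve the index set repeatedly, a technique due to \citet{NOU16}. Suppose that $S$ is a $2^j$-selector and that $2^j\sum_{i\in S}\xi_i\xi_i^*$ has norm at most $20$. Apply Theorem~\ref{thm:sel} to $T_i=2^j\xi_i\xi_i^*/20$, with $\epsilon=2^j\eta^2$, pairing consecutive points of $S$. This gives a $2^{j+1}$-selector, and the weighted sum changes in norm by at most $120\cdot2^{j/2}\eta$. Over $\log_2q$ steps, the total change is at most $300\rho\le3$, so the bound $20$ persists.

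We obtain a $q$-selector $S$. Let $\Theta$ be $q$ times the coordinate projection onto $S$. Reading off the blocks of the weighted sum gives
\begin{gather}
\|N(\Theta-I)N\|\le300\rho,\label{eq:s1}\\
\|N\Theta^{1/2}\|^2\le20,\qquad\|\Theta^{1/2}N\|^2\le20.\label{eq:s2}
\end{gather}
By convexity, \eqref{eq:s2} also holds for $\Theta_t=(1-t)I+t\Theta$, $t\in[0,1]$.

\emph{Step 2: placing $N$ on both sides.} Let
\begin{gather*}
g(\lambda)=\lambda\,\frac{1-\lambda/3}{1-\lambda^{-1}/3}=1+(\lambda-1)^2\psi(\lambda),\\
\psi(\lambda)=\frac{1-\lambda}{3\lambda-1}.
\end{gather*}
Then $g(1/\lambda)=1/g(\lambda)$. The operators $\psi(A)$, $\psi(A^{-1})$ and $\psi(A^*)$ are defined by Neumann series and have norm $O(1)$. The path $A(I-tA/3)(I-tA^{-1}/3)^{-1}$ lies in $\cU$ and shows that $A\sim B:=g(A)$.

Put $X=B-I$ and $Y=B^{-1}-I$. Then
\begin{align*}
X&=N\psi(A)N,\\
Y&=N'\psi(A^{-1})N'=N\,A^{-2}\psi(A^{-1})\,N,
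\end{align*}
and
\begin{multline*}
X^*-Y=E\psi(A^*)N^*+N'\psi(A^{-1})E\\
+N'\big(\psi(A^*)-\psi(A^{-1})\big)N^*.
\end{multline*}
The resolvent identity gives $\|\psi(A^*)-\psi(A^{-1})\|=O(\eta)$. By \eqref{eq:s2}, both $\Theta^{1/2}N'=-\Theta^{1/2}NA^{-1}$ and $N^*\Theta^{1/2}$ have norm $O(1)$. Thus, after multiplication by $\Theta^{1/2}$ on both sides, each of the three terms acquires at most one factor $\|\Theta^{1/2}\|=\sqrt q$. Hence
\begin{equation}\label{eq:s3}
\|\Theta^{1/2}(X^*-Y)\Theta^{1/2}\|=O(\rho).
\end{equation}

\emph{Step 3: moving onto $S$.} Define
\[
B_t=I+\Theta_t^{1/2}X\Theta_t^{1/2},\qquad \tilde B_t=I+\Theta_t^{1/2}Y\Theta_t^{1/2}.
\]
These operators are lower triangular with unit diagonal, and have norm $O(1)$ by \eqref{eq:s2}. Since $X+Y+XY=0$,
\[
B_t\tilde B_t-I=t\,\Theta_t^{1/2}X(\Theta-I)Y\Theta_t^{1/2}.
\]
Both $X$ and $Y$ begin and end with $N$, so this has norm $O(\rho)$ by \eqref{eq:s1} and \eqref{eq:s2}. The same holds for $\tilde B_tB_t-I$.

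Therefore there is an absolute $\rho_0\in(0,1/100]$ such that, for $\rho\le\rho_0$, we have $B_t\in\cU$ and $\|B_t^{-1}-\tilde B_t\|=O(\rho)$. After the substitution $t=1-(1-\tau)^2$, the map $\tau\mapsto\Theta_t^{1/2}$ is $q$-Lipschitz. Hence $B=B_0\sim B_1$.

The endpoint has the form $B_1=C[S]$ with $C\in\cU$. By \eqref{eq:s3}, $\|B_1^*-B_1^{-1}\|=O(\rho)$. Thus \eqref{eq:defect} gives
\[
\log\kappa(C)\le c_0\sqrt q\,\eta
\]
for an absolute constant $c_0$.

\emph{Step 4: restoring the bound.} Fix a power of two $q\ge\max(2,16c_0^2)$, and set $\eta=\rho_0/\sqrt q$. Split $C$ into $q/2$ factors and normalise them. This gives $C\sim C_{q/2}\cdots C_1$, with $C_j\in\cU$ and
\[
\log\kappa(C_j)\le\frac4q\,c_0\sqrt q\,\eta\le\eta .
\]
Relocate $C_j[S]$ to the selector $\{2j,2j+q,2j+2q,\dots\}$. These selectors partition $2\N$. The product thus becomes a direct sum $A'[2\N]$, with $\kappa(A')=\max_j\kappa(C_j)\le e^\eta$.\qed

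We now prove Theorem~\ref{thm:conn}. By splitting and normalisation, it suffices to join to $I$ an operator $A_0\in\cU$ with $\kappa(A_0)\le e^\eta$. Lemma~\ref{lem:half} gives $A_1,A_2,\dots$ of the same kind, with $A_k\sim A_{k+1}[2\N]$ and bounds independent of $k$.

Partition $\N$ into the sets $S_k=\{2^{k-1}(2i-1):i\in\N\}$, $k\ge1$, and put $Q_k=A_k[S_k]$. Relocation gives $A_0\sim Q_1$. Working inside $S_k$, we can deform $Q_k$ into a copy of $A_{k+1}$ on every second point of $S_k$. These points alternate with those of $S_{k+1}$, so the copy can be relocated to $S_{k+1}$. Hence
\[
Q_kQ_{k+1}^{-1}\sim I,
\]
uniformly in $k$, through operators that act as the identity outside $S_k\cup S_{k+1}$.

These supports are disjoint for odd $k$, and also for even $k$. So the direct sums
\[
Z_1=\bigoplus_{k\text{ odd}}Q_kQ_{k+1}^{-1},\qquad Z_2=\bigoplus_{k\text{ even}}Q_kQ_{k+1}^{-1},
\]
where $Z_2$ is the identity on $S_1$, are both joined to $I$ in $\cG$. On each $S_k$ with $k\ge2$ they are inverse to one another. Therefore $Z_1Z_2=Q_1$, and $A_0$ is joined to $I$.\qed

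\section{Proof of Lemma~\ref{lem:null}}

Write $\cN=\cN_1$, a real Banach algebra without unit. Its $r\times r$ matrix algebra is $\cN_r$, and $GL_r(\cN)=I-\Omega_r$. Hence, for $k\ge0$,
\[
K_{k+1}(\cN)=\varinjlim_r\pi_k(\Omega_r),
\]
where the limit is taken along $N\mapsto N\oplus0$.

We use two results of topological $K$-theory. The $K$-groups of a complex Banach algebra are $2$-periodic \citep{Wood66}. If all $K$-groups of the complexification of a real Banach algebra vanish, then so do those of the real algebra \citep{Karoubi01}. We therefore compute $K_1$ and $K_0$ with complex scalars. Order the coordinates of $\ell_2(\N;\mathbb C^r)$ first by time and then by channel, and write $W^{\circ}$ for the block diagonal part of $W$.

If $N\in\Omega_r$, then $I-N\in\cG$. Theorem~\ref{thm:conn} gives a path $W_t$ in $\cG$ from $I$ to $I-N$. The path $(W_t^\circ)^{-1}W_t$ has the same endpoints and lies in $I-\Omega_r$. Hence $K_1=0$.

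The computation of $K_0$ for nest algebras is due to \citet{Pitts89}; the case needed here is short. Let $E=e+N$ be an idempotent, with $e$ a constant matrix and $N\in\cN_r$. The operator
\[
P=E^*E+(I-E)^*(I-E)
\]
is positive and invertible, and $PE=E^*P$. Write $P=W^*W$ with $W\in\cG$. Then $WEW^{-1}$ is self-adjoint and block lower triangular. It therefore equals its block diagonal part $W^\circ e(W^\circ)^{-1}$. Thus $(W^\circ)^{-1}W\in I-\Omega_r$ conjugates $E$ to $e$, and $K_0=0$.

Returning to real scalars, we conclude that $\varinjlim_r\pi_k(\Omega_r)$ is trivial for every $k\geq0$. By induction over the cells, every map from a finite complex to $\Omega_m$ becomes homotopic to zero in some $\Omega_r$.

Finally, choose $\epsilon>0$ such that the $\epsilon$-neighbourhood of $L(\bC)$ lies in $\Omega_m$. Cover $\bC$ by finitely many sets $\{\xi:\|L(\xi)-L(\xi_i)\|<\epsilon\}$, and take a subordinate partition of unity $(\varphi_i)$. Then $L$ is linearly homotopic in $\Omega_m$ to $\sum_i\varphi_iL(\xi_i)$. This map factors through the nerve of the cover. The nerve is a finite complex, and each of its simplices is mapped affinely into an $\epsilon$-ball centred on $L(\bC)$, hence into $\Omega_m$. The lemma follows.\qed

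\end{document}
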